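# DISCOUNTED LINEAR CONTROL WITH INF–COMPACT QUARTIC COSTS: NON–BOREL OPTIMAL COSTS AND TRANSFINITE VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

We determine how irregular an optimal discounted cost can be when the cost per stage is inf–compact in the control for each fixed state. For every discount factor we construct one *deterministic linear* system, with unconstrained controls and a nonnegative inf–compact *polynomial cost of degree four*, whose optimal cost is finite and reproduces on suitable line segments every lower semianalytic function from $[0,1]$ to $[0,1]$. In this model the optimal cost is not Borel measurable, no Borel policy is $\varepsilon$–optimal for $\varepsilon<1$, some states have no optimal control, and value iteration from zero does not reach the optimal cost at any countable ordinal. None of this can happen with a quadratic cost. For a linear system with Gaussian noise, we show that the classical conclusions hold for all nonnegative, lower semicontinuous, inf–compact costs if and only if the range of the noise covariance contains the range of the control matrix.

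## 1. INTRODUCTION

Hernández–Lerma and Muñoz de Ozak [9] sought a theory of discounted Markov control processes wide enough to contain the linear regulator. Their hypotheses are a weakly continuous transition law, lower semicontinuous (l.s.c.) control constraints, a nonnegative l.s.c. cost that is inf–compact in the control at each state, and a policy with finite cost. Under these hypotheses we ask:

1. Which functions can occur as the optimal cost $V^*$?
2. Does value iteration, or any other sequence of Borel approximations, converge to $V^*$?
3. Are there optimal, or at least nearly optimal, Borel policies?
4. Can the answers be bad for concrete systems, or only when a pathological set has been built into the data?

Theorem 4.2 of [9] asserts that $V^*$ is l.s.c., that value iteration converges to it, and that an optimal stationary policy exists. The proof uses a lemma on the semicontinuity of minima which Luque–Vásquez and Hernández–Lerma [11] later refuted. The conclusions were recovered under stronger hypotheses [5, 6], but this does not say what can happen under the original ones.

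Our main result, Theorem 3.1, shows that these hypotheses impose no regularity on $V^*$ beyond the lower semianalyticity that it has in every Borel model. A *single* model exhibits every lower semianalytic function from $[0,1]$ to $[0,1]$, and it differs from a noise–free linear regulator only in that its cost is a polynomial of degree four rather than two. In this model questions 2 and 3 have negative answers.

The model is specified in § 2, and the main theorem is stated in § 3. In § 4 we reduce it to a simulation theorem, which is proved in §§ 5 and 6. In § 7 we find exactly how much Gaussian noise restores the classical theory.

**Related literature.** Non–Borel optimal costs, and models with no $\varepsilon$–optimal Borel policy, go back to Blackwell [3] and Strauch [15]. They led to the theory of universally measurable policies [2]. Maitra and Sudderth [12] showed that value iteration may have to be continued transfinitely; see also [16]. The classical examples are built from sets chosen for the purpose, such as a Borel set with a non–Borel projection. We know of no earlier example of a non–Borel optimal cost with polynomial, or even semialgebraic, data. Undecidability results in control are surveyed in [4]. The ideas we borrow from the theory of computation are credited in the Comments to §§ 5 and 6.

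**Notation.** $\mathbb N_0=\{0,1,\dots\}$. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|$. A function $u$ is *lower semianalytic* (l.s.a.) if each set $\{u<r\}$ is analytic. We abbreviate "recursively enumerable" to r.e.

## 2. THE CONTROL MODEL

Throughout, $X=\mathbb R^d$, every control in $A=\mathbb R^m$ is admissible at every state, and

$$x_{t+1}=\gamma x_t+\beta a_t+\xi_t,\qquad t=0,1,\dots, \tag{2.1}$$

where the $\xi_t$ are i.i.d. The conditions of [9] on the transition law and on the constraints then hold automatically. The remaining hypotheses of [9] are the following.

**Assumption 2.1.** The cost $c$ is nonnegative and l.s.c., and $\{a\mid c(x,a)\le r\}$ is compact for every $x\in X$ and $r\in\mathbb R$.

**Assumption 2.2.** Some policy has finite cost from every initial state.

Policies are Borel measurable, and may be randomized and history dependent. For a discount factor $\alpha\in(0,1)$ put

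$$V(\pi,x):=\mathsf E^\pi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x),$$

$$Tu(x):=\inf_{a}\big[c(x,a)+\alpha\,\mathsf E\,u(\gamma x+\beta a+\xi_0)\big].$$

Each $V(\pi,\cdot)$ is Borel. The function $V^*$ is l.s.a. and satisfies $V^*=TV^*$ [2, Chapter 9]. The value iteration functions are $v_n:=T^n0$.

**Definition 2.3.** The model is *linear–quartic* if $\xi_t\equiv0$ and $c$ is a polynomial of degree four.

When $\xi_t\equiv0$, the cost of a policy is an average of costs of control sequences. Hence $V^*(x)$ is the infimum over such sequences, and some policy is optimal at $x$ if and only if this infimum is attained. In this case $T$ acts on all nonnegative functions, and we extend value iteration to the ordinals by

$$v_0:=0,\qquad v_{\lambda+1}:=Tv_\lambda,\qquad v_\lambda:=\sup_{\lambda'<\lambda}v_{\lambda'}\quad(\lambda\text{ a limit}).$$

By induction, $v_\lambda$ is nondecreasing in $\lambda$, and $v_\lambda\le V^*$.

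**Remark 2.4.** Suppose that Assumption 2.1 holds together with one of the following conditions.

(W) If $\{x_n\}$ converges and $\{c(x_n,a_n)\}$ is bounded, then $\{a_n\}$ is bounded.

(S) For each $x$ and each Borel set $B$, the probability that $\gamma x+\beta a+\xi_0\in B$ is continuous in $a$.

Then $V^*$ is Borel, $v_n\uparrow V^*$, and there is an optimal stationary policy. See [6, Theorem 4.1] for (W), and [5] for (S).

**Example 2.5.** Let $x_{t+1}=a_t\in\mathbb R$ and $c(x,a)=(xa-1)^2(1+a^2)$. Assumptions 2.1 and 2.2 hold. The control $a=1/x$ gives $V^*(x)=0$ for $x\ne0$. Thus $V^*(0)=\inf_{a\neq0}(1+a^2)=1$, and no policy is optimal at $0$.

**Comments.** In Example 2.5 a small control buys access to an arbitrarily large one at the next stage. This is how Assumption 2.1 fails to give compactness, and the same mechanism drives the constructions below.

## 3. THE OPTIMAL COST FUNCTION

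**Theorem 3.1.** For each $\alpha\in(0,1)$ there are a linear–quartic model satisfying Assumptions 2.1 and 2.2, and an affine map $\iota:\mathbb R^2\to X$, with the following properties.

(a) For every l.s.a. function $u:[0,1]\to[0,1]$ and every countable ordinal $\lambda$, there is $\theta\in[0,1]$ such that

$$V^*(\iota(\theta,z))=u(z)\quad\text{and}\quad v_\lambda(\iota(\theta,z))=0\qquad\forall\,z\in[0,1]. \tag{3.1}$$

(b) In (a), $\theta$ can be chosen so that none of the states $\iota(\theta,z)$, $z\in[0,1]$, has an optimal control sequence. It can also be chosen so that each of them has one.

(c) If $\alpha$ is rational, then $\gamma$, $\beta$, $c$ and $\iota$ have rational coefficients. Moreover, $V^*$ takes only the values $0$ and $1$ at the states $\iota(2,2^{-n})$, $n\geq1$, and the set of $n$ for which it takes the value $0$ is $\Sigma^1_1$–complete.

The proof is given in §§ 4 to 6. We first draw the consequences for questions 2 and 3.

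**Corollary 3.2.** In the model of Theorem 3.1:

(a) No Borel function $V$ satisfies $|V-V^*|<1/2$ on $X$. In particular, $V^*$ is not a pointwise limit of Borel functions.

(b) No Borel policy $\pi$ satisfies $V(\pi,\cdot)<V^*+1$ on $X$.

(c) For every countable ordinal $\lambda$ there is a state at which $v_\lambda=0$ and $V^*=1$.

(d) At some state the infimum in the optimality equation $V^*=TV^*$ is not attained.

**Proof.** Let $H\subset[0,1]$ be analytic and not Borel. Apply (3.1) to the l.s.a. function $u$ that equals $0$ on $H$ and $1$ elsewhere. A function $V$ as in (a) would give $H=\{z\mid V(\iota(\theta,z))<1/2\}$. A policy as in (b) would give $H=\{z\mid V(\pi,\iota(\theta,z))<1\}$. In both cases $H$ would be Borel. For (c), take $u\equiv1$.

Finally, suppose the infimum were attained at every state. Since $V^*\geq0$, choosing minimizers successively would give an optimal control sequence from every state, contrary to Theorem 3.1 (b). □

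**Comments.** 1. In every model the restriction of $V^*$ to a segment is l.s.a. Thus, for functions with values in $[0,1]$, Theorem 3.1 (a) answers question 1 exactly.

2. The degree four is the least possible. A nonnegative polynomial of smaller degree has degree at most two. Assumption 2.1 then makes its quadratic part in $a$ positive definite, and (W) holds.

3. Adding $\varepsilon|a|^2$ to the cost also gives (W). By Corollary 3.2 (a), the optimal costs of these regularized models do not converge to $V^*$ as $\varepsilon\downarrow0$.

4. By Theorem 3.1 (c), for rational $\alpha$ no algorithm approximates $V^*$ at rational states with error less than $1/2$, even with an oracle for the halting problem.

## 4. REDUCTION TO A SIMULATION THEOREM

A *graph* will mean a subset $W$ of $\mathbb N_0^2$, regarded as a set of directed edges. Heights in $W$ are defined by transfinite induction. Every vertex has height at least $0$. A vertex has height at least $\lambda+1$ if it has a successor of height at least $\lambda$. For a limit ordinal $\lambda$, it has height at least $\lambda$ if it has height at least $\lambda'$ for all $\lambda'<\lambda$.

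**Definition 4.1.** A *scheme* is an r.e. set of triples $(i,j,B)$, where $i,j\in\mathbb N_0$ and $B\subset\mathbb R^3$ is an open box with rational corners. For $p\in\mathbb R^3$, let $\Gamma(p)$ be the graph of all $(i,j)$ such that $p\in B$ for some triple $(i,j,B)$ of the scheme. The point $p$ is *accepted* if $\Gamma(p)$ has an infinite path starting at $0$.

**Theorem 4.2.** Given $\alpha\in(0,1)$ and a scheme, there are a linear–quartic model satisfying Assumptions 2.1 and 2.2, and an affine map $\iota:\mathbb R^2\to X$, such that for all $\theta,z\in[0,2]$:

(a) If a control sequence from $\iota(\theta,z)$ has cost $C\le4$, then $C\ge r^2$ for some $r$ such that $(\theta,z,r)$ is accepted.

(b) If $r\in[0,2]$ and $(\theta,z,r)$ is accepted, then some control sequence from $\iota(\theta,z)$ has cost $r^2$.

(c) If the vertex $0$ has height at least $\lambda$ in $\Gamma(\theta,z,0)$, then $v_\lambda(\iota(\theta,z))=0$.

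If $\alpha$ is rational, all the coefficients are rational.

**Proof of Theorem 3.1, assuming Theorem 4.2.** Let $B_0,B_1,\dots$ be a computable list of the open rational rectangles in $\mathbb R^2$, each occurring infinitely often. Let $\langle i,j\rangle$ be a computable bijection from $\mathbb N_0^2$ onto $\{1,2,\dots\}$.

For $l\ge1$ choose, computably, a finite union $O_l\subset(-1/2,3/2)$ of open rational intervals with the following property. A point $\sum_n\epsilon_n3^{-n}$ of the Cantor set, where $\epsilon_n\in\{0,2\}$, belongs to $O_l$ if and only if $\epsilon_l=2$.

Let $W^0$ be the r.e. graph specified in the proof of (c) below. The scheme consists of

- the triples $(i,j,O\times B_j)$, where $O$ is one of the intervals of $O_{\langle i,j\rangle}$, and
- the triples $(i,j,(3/2,5/2)\times B_j)$, where $(i,j)\in W^0$.

Take the model that Theorem 4.2 gives for this scheme. For a graph $W$, put $\theta_W:=\sum_{(i,j)\in W}2\cdot3^{-\langle i,j\rangle}$. Then

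$$\Gamma(\theta_W,z,r)=\{(i,j)\in W\mid (z,r)\in B_j\}, \tag{4.1}$$

and the same formula holds for $W=W^0$ with $2$ in place of $\theta_W$.

Consider a countable rooted tree in which each vertex other than the root is labelled by an open rational rectangle. Number the vertices injectively, so that the root is $0$ and every other vertex $j$ has label $B_j$. This turns the tree into a graph $W$. By (4.1), $(\theta_W,z,r)$ is accepted if and only if $(z,r)$ lies in all the labels along some infinite branch.

(a) – (b). The set

$$H:=\{(z,r)\in[0,1]\times[0,2]\mid u(z)<r^2\}$$

is nonempty and analytic. Hence $H=g(\mathbb N_0^{\mathbb N})$ for a continuous map $g$ [10, § 14].

Form the tree of all finite sequences $((m_1,R_1),\dots,(m_l,R_l))$ with the following property. For each $n\le l$, $R_n$ is an open rational rectangle of diameter less than $1/n$ that meets the image under $g$ of the set of sequences beginning with $m_1,\dots,m_n$. Label such a vertex by $R_l$.

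Every point of $H$ lies in all the labels along some infinite branch. Conversely, a point lying in all the labels along an infinite branch equals $g(m_1,m_2,\dots)$, by continuity.

Next take a countable tree with no infinite branch whose root has height at least $\lambda$. Label its other vertices by $(-1,2)\times(-1,3)$, and identify its root with the root of the first tree. No infinite branch is added.

Let $W$ be the resulting graph and put $\theta:=\theta_W$. The accepted points $(\theta,z,r)$ are exactly those with $(z,r)\in H$. By Theorem 4.2 (a), every control sequence from $\iota(\theta,z)$ costs more than $u(z)$. By Theorem 4.2 (b), every number in $(u(z),4]$ is the cost of such a sequence. So $V^*(\iota(\theta,z))=u(z)$, and the infimum is not attained. The second equality in (3.1) follows from Theorem 4.2 (c).

If $u(z)<r^2$ is replaced by $u(z)\le r^2$ in the definition of $H$, then $H$ is still analytic. The same argument gives (3.1), now with the infimum attained.

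(c) There is a computable sequence of trees $S_1,S_2,\dots$ such that the set of $n$ for which $S_n$ has an infinite branch is $\Sigma^1_1$–complete [14, Chapter 16]. Attach to a new root a copy of each $S_n$, with all its vertices labelled by

$$(3\cdot2^{-n-2},\,3\cdot2^{-n-1})\times(-1,3).$$

Attach also an infinite ray whose $l$-th vertex is labelled by $(-1,2)\times(1-1/l,3)$. An effective numbering of this tree gives the r.e. graph $W^0$.

The set of $r$ for which $(2,2^{-n},r)$ is accepted is $(-1,3)$ if $S_n$ has an infinite branch, and $[1,3)$ otherwise. By Theorem 4.2 (a) and (b), $V^*(\iota(2,2^{-n}))$ is $0$ in the first case and $1$ in the second. □

## 5. COUNTER PROGRAMS

A *counter program* with $K$ counters consists of a finite set $\mathcal E$ of instructions, a relation "$e'$ may follow $e$" on $\mathcal E$, and, for each $e\in\mathcal E$, a vector $\Delta_e\in\{-1,0,1\}^K$ and a set $Z_e\subset\{1,\dots,K\}$. A *computation* is a finite or infinite sequence of pairs $(e_t,n_t)\in\mathcal E\times\mathbb N_0^K$ such that

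$$e_{t+1}\text{ may follow }e_t,\qquad n_{t+1}=n_t+\Delta_{e_t},\qquad n_{t,\nu}=0\quad\forall\,\nu\in Z_{e_t}.$$

Register machines are a special case. The command "branch if zero, otherwise decrement" corresponds to two instructions. We use the fact that every partial recursive function is computed by a register machine [13].

Fix a scheme. Let $\mathcal R$ be the set of $(i,j,q,k)\in\mathbb N_0^3\times\mathbb N_0^3$ such that $q\ge1$ and the cube $\{p\mid\|qp-k\|\le2\}$ is contained in $B$ for some triple $(i,j,B)$ of the scheme. This set is r.e., and it has two properties:

(R1) If $(i,j,q,k)\in\mathcal R$ and $\|qp-k\|\le2$, then $(i,j)\in\Gamma(p)$.

(R2) If $p\in[0,2]^3$ and $(i,j)\in\Gamma(p)$, then there is $(i,j,q,k)\in\mathcal R$ with $\|qp-k\|\le1/2$.

Property (R1) is immediate. For (R2), take $q$ large and round $qp$ to an integer vector $k$.

Our program has three special instructions, *wait*, *refuel* and *test*, each with $\Delta_e=0$ and $Z_e=\emptyset$. Six of its counters are named $I,J,q,k_1,k_2,k_3$. It repeats the following steps.

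1. Execute *wait*, and then *refuel*.
2. Increment the counters $J,q,k_1,k_2,k_3$ any number of times, in any order.
3. Execute *test*.
4. Run a register machine that halts if and only if $(I,J,q,k)\in\mathcal R$, and that on halting leaves the former value of $J$ in $I$ and zero in all other counters.

Let $n[i]$ be the counter vector with $I=i$ and all other entries zero. A *cycle* is a computation that starts at some pair $(\textit{wait},n[i])$ and ends at the next occurrence of *wait*. The next lemma follows directly from steps 1 to 4.

**Lemma 5.1.** (a) A cycle starting at $(\textit{wait},n[i])$ executes *test* exactly once. At that moment the six named counters hold a tuple $(i,j,q,k)\in\mathcal R$, and the cycle ends at $(\textit{wait},n[j])$. Every tuple in $\mathcal R$ arises from some cycle in this way.

(b) A computation that starts at $(\textit{wait},n[0])$ and executes *refuel* infinitely often is a concatenation of infinitely many cycles.

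**Comments.** The condition "infinitely often" is the source of non–Borel sets. In § 6 it is enforced by a countdown that can be reset to an arbitrarily large value. The connection between such unbounded choices, $\Sigma^1_1$–completeness and transfinite iteration is known in the theory of programs; see Apt and Plotkin [1] and Harel [8].

## 6. THE LINEAR–QUARTIC MODEL

We now prove Theorem 4.2. The program will be described by quadratic equations, and the cost will penalize their violation. The main difficulty is that a polynomial penalty makes small violations cheap. We must show that they do not help the controller.

**The equations.** Let $y\in\mathbb R^M$ be a vector with real coordinates

$$(\sigma_e)_{e\in\mathcal E},\qquad (n_\nu,g_\nu)_{\nu\le K},\qquad F,\ g_0,\ r,\qquad (w_\mu,h_\mu,D_\mu)_{\mu\le3}.$$

The $\sigma_e$ indicate the current instruction. The $n_\nu$ are the counters, among them $q$ and $k_\mu$. The variable $F$ is the countdown, and $r$ determines the cost to be paid. The other coordinates are auxiliary.

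Let $y'$ be a second such vector, and write $p=(\theta,z,r)$. Let $G(\theta,z,y,y')$ be the vector whose components are the following polynomials:

(G1) $\sigma_e(\sigma_e-1)$ for each $e$, and $\sum_e\sigma'_e-\sum_e\sigma_e$;

(G2) $\sigma_e\sigma'_{e'}$ whenever $e'$ may not follow $e$;

(G3) $n'_\nu-n_\nu-\sum_e\Delta_{e,\nu}\sigma_e$ for each $\nu$;

(G4) $n_\nu-g_\nu^2$ for each $\nu$, and $\sigma_en_\nu$ for each $e$ and each $\nu\in Z_e$;

(G5) $F-g_0^2$ and $\big(\sum_{e\ne\textit{refuel}}\sigma_e\big)(F'-F+1)$;

(G6) $qp_\mu-k_\mu-w_\mu-D_\mu$, $\ \sigma_{\textit{test}}D_\mu$ and $w_\mu^2+h_\mu^2-\sigma_{\textit{test}}$, for $\mu=1,2,3$.

Each component has degree at most two and vanishes when $y=y'=0$. Using an extra variable $\eta_0$, homogenize each component to a quadratic form. This gives a map $\widehat G(\eta,Y,Y')$, with $\eta=(\eta_0,\eta_1,\eta_2)$, such that

$$\widehat G\big(\tau(1,\theta,z),\tau y,\tau y'\big)=\tau^2G(\theta,z,y,y'),\qquad \widehat G(\eta,0,0)=0 .$$

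**The model.** Choose a positive integer $\rho$ such that $\Lambda:=\alpha\rho^4\ge100$. Put

$$\kappa:=\sum_{t\ge0}\Lambda^{-t}=\frac{\Lambda}{\Lambda-1},\qquad N:=|\mathcal E|\ge3,\qquad L:=60N .$$

A state is $x=(\eta,Y,s)\in\mathbb R^3\times\mathbb R^M\times\mathbb R$. A control is $a=(Y',s',b)\in\mathbb R^M\times\mathbb R\times\mathbb R^3$. The linear dynamics are

$$\gamma x+\beta a:=(\rho\eta,\ \rho Y',\ s'). \tag{6.1}$$

Writing $Y_r$ for the $r$–coordinate of $Y$, the cost is

$$c(x,a):=L^2|\widehat G(\eta,Y,Y')|^2+\kappa\,\eta_0^2(Y'_r-Y_r)^2+P(s,a), \tag{6.2}$$

where

$$P(s,a):=\big(b_1-|Y'|^2-s'^2-b_3^2\big)^2+(b_2-b_1^2)^2+(b_1-sb_2)^2 .$$

Thus $c$ is a nonnegative polynomial of degree four. Its coefficients are rational if $\alpha$ is.

Let $y[i]$ be the vector with $\sigma_{\textit{wait}}=1$, $n=n[i]$, $g_\nu=\sqrt{n_\nu}$, $F=g_0=1$, and all other coordinates zero. Define

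$$\iota(\theta,z):=\big((1,\theta,z),\ y[0],\ 1/6\big).$$

Given controls from this state, put $y_0:=y[0]$ and $y_{t+1}:=\rho^{-t}Y'_t$. Then $x_t=(\rho^t(1,\theta,z),\rho^ty_t,s_t)$, and the total discounted cost is

$$C=\sum_{t\ge0}\Lambda^t\Big[L^2|G(\theta,z,y_t,y_{t+1})|^2+\kappa(r_{t+1}-r_t)^2\Big]+\sum_{t\ge0}\alpha^tP(s_t,a_t). \tag{6.3}$$

The term $P$ supplies inf–compactness, and it costs nothing to a controller who plans one step ahead.

**Lemma 6.1.** (a) Assumptions 2.1 and 2.2 hold.

(b) Let $Y'_0,Y'_1,\dots$ be given, and suppose that $0<s_0\le(1+|Y'_0|^2)^{-1}$. Choose $s'_t=s_{t+1}:=(1+|Y'_{t+1}|^2)^{-1}$ for $t\geq0$. Then the remaining controls can be chosen so that $P(s_t,a_t)=0$ for every $t$.

**Proof.** (a) Fix $x$, and suppose that $c(x,a)\le R^2$ with $R\geq0$. The last two squares in $P$ give

$$|b_1-sb_1^2|\le(1+|s|)R.$$

This bounds $b_1$, whether or not $s=0$. The first two squares then bound all the other coordinates of $a$. Since $c$ is continuous, Assumption 2.1 holds.

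The control $a=0$ leads to a state with $Y=0$, and at such states $c(\cdot,0)=0$. Hence the policy $a\equiv0$ has the finite cost $c(x,0)$.

(b) At time $t$ take $b_1=1/s_t$ and $b_2=b_1^2$. Choose $b_3$ with

$$b_3^2=1/s_t-|Y'_t|^2-s_{t+1}^2 .$$

This is possible because the right side is at least $1-s_{t+1}^2\ge0$. □

**Proof of Theorem 4.2 (a).** Suppose that $C\le4$, and put $\delta_t:=|G(\theta,z,y_t,y_{t+1})|$. By (6.3) and the Cauchy–Schwarz inequality,

$$\sum_t\delta_t\le\frac{2\sqrt\kappa}{L}<\delta:=\frac1{20N},\qquad \sum_{t'\ge t}|r_{t'+1}-r_{t'}|\le\Lambda^{-t/2}\sqrt C .$$

Since $r_0=0$, the sequence $r_t$ converges to a limit $r_\infty$, and

$$r_\infty^2\le C,\qquad |r_t|\le2,\qquad t\,|r_t-r_\infty|\le2t\,10^{-t}\le1/5 . \tag{6.4}$$

We will show that $(\theta,z,r_\infty)$ is accepted. Note that $(2N+1)\delta<1/8$.

*Step 1: the instructions.* By (G1), each $\sigma_{e,t}$ is within $2\delta_t$ of $0$ or of $1$, and $|\sum_e\sigma_{e,t}-1|\le\delta$. Hence exactly one instruction $e_t$ has $\sigma_{e_t,t}$ within $2\delta_t$ of $1$. In particular, $\sigma_{e_t,t}\ge1/2$ and $e_0=\textit{wait}$.

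If $e_{t+1}$ were not allowed to follow $e_t$, a component in (G2) would be at least $1/4>\delta$. So $e_{t+1}$ may follow $e_t$.

*Step 2: the counters.* Define integer vectors $\bar n_t:=\sum_{t'<t}\Delta_{e_{t'}}$. By (G3) and Step 1,

$$\|n_t-\bar n_t\|\le(2N+1)\sum_{t'<t}\delta_{t'}<1/8 . \tag{6.5}$$

By (G4), $n_{t,\nu}\ge-\delta$ for every $\nu$, and $|n_{t,\nu}|\le2\delta$ for $\nu\in Z_{e_t}$. Therefore $\bar n_{t,\nu}\ge0$ for every $\nu$, with equality for $\nu\in Z_{e_t}$. Thus $(e_t,\bar n_t)$ is an infinite computation starting at $(\textit{wait},n[0])$.

*Step 3: the countdown.* By (G5), $F_t\ge-\delta$ for all $t$. If $e_t\ne\textit{refuel}$, then

$$\sum_{e\ne\textit{refuel}}\sigma_{e,t}\ge1-2N\delta\ge1/2,$$

and (G5) gives $F_{t+1}\le F_t-1+2\delta\le F_t-1/2$. Hence *refuel* occurs infinitely often. By Lemma 5.1 (b), the computation consists of infinitely many cycles.

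*Step 4: the tests.* Suppose that $e_t=\textit{test}$. By (G6), at time $t$ we have $|D_\mu|\le2\delta$ and $w_\mu^2\le1+3\delta$. Consequently

$$\|q_t\,(\theta,z,r_t)-k_t\|\le1+5\delta .$$

Let $\bar q,\bar k$ be the corresponding entries of $\bar n_t$, so that $0\le\bar q\le t$. Since $\theta$, $z$ and $|r_t|$ are at most $2$, the estimates (6.4) and (6.5) give

$$\|\bar q\,(\theta,z,r_\infty)-\bar k\|\le1+5\delta+\tfrac38+\tfrac15<2 .$$

By Lemma 5.1 (a) and (R1), the values of $I$ at the beginning and end of each cycle form an edge of $\Gamma(\theta,z,r_\infty)$. These edges make an infinite path starting at $0$. Together with (6.4), this proves (a). □

**Proof of Theorem 4.2 (b).** Let $p=(\theta,z,r)\in[0,2]^3$, and let $0=i_0,i_1,\dots$ be an infinite path in $\Gamma(p)$. By (R2) and Lemma 5.1 (a), there is a computation $(e_t,n_t)$ whose successive cycles follow this path, and for which $\|qp-k\|\le1/2$ at every *test*.

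Define $y_t$ as follows.

- The vector $\sigma_t$ is the indicator of $e_t$, and the counters are $n_t$.
- $F_t:=\min\{l\ge0\mid e_{t+l}=\textit{refuel}\}$.
- $g_{\nu,t}:=\sqrt{n_{t,\nu}}$ and $g_{0,t}:=\sqrt{F_t}$.
- $r_t:=r(1-\Lambda^{-t})$.

For the remaining coordinates put $d_t:=q_t(\theta,z,r_t)-k_t$. If $e_t=\textit{test}$, then $q_t\le t$, so that $\|d_t\|\le1/2+2t\Lambda^{-t}\le1$. In this case take $w=d_t$, $h_\mu=(1-w_\mu^2)^{1/2}$ and $D=0$. At all other times take $w=h=0$ and $D=d_t$.

Then $y_0=y[0]$, and $G(\theta,z,y_t,y_{t+1})=0$ for every $t$. The only nonzero coordinates of $y_1$ are $\sigma_{\textit{refuel}}=1$ and possibly $r_1\le2$. Thus $1+|y_1|^2\le6$, and Lemma 6.1 (b) applies to $Y'_t=\rho^ty_{t+1}$. Since $r_{t+1}-r_t=r\Lambda^{-t}/\kappa$, formula (6.3) gives

$$C=\kappa\sum_t\Lambda^t\,r^2\Lambda^{-2t}\kappa^{-2}=r^2 .\qquad\square$$

**Proof of Theorem 4.2 (c).** Let $y^+[i]$ be obtained from $y[i]$ by replacing *wait* with *refuel* and setting $F=g_0=0$. Call a state *ready at $i$* if, for some $t\in\mathbb N_0$, it has the form

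$$\big(\rho^t(1,\theta,z),\ \rho^ty[i],\ s\big),\qquad 0<s\le\big(1+\rho^{2t}|y^+[i]|^2\big)^{-1}.$$

The state $\iota(\theta,z)$ is ready at $0$.

Let $(i,j)\in\Gamma(\theta,z,0)$. Carry out the construction in the proof of (b), with $r\equiv0$, for a single cycle from $i$ to $j$. The resulting vectors begin with $y[i],y^+[i]$ and end with $y[j]$. Append $y^+[j]$ and apply Lemma 6.1 (b). This shows that from every state ready at $i$, some state ready at $j$ can be reached in a positive finite number of steps, all of cost zero.

If a step of cost zero leads from $x$ to $x'$ and $v_\lambda(x')=0$, then $v_{\lambda+1}(x)=0$, and hence also $v_\lambda(x)=0$. It follows that if $v_\lambda$ vanishes at all states ready at $j$, then $v_{\lambda+1}$ vanishes at all states ready at $i$.

By transfinite induction, $v_\lambda$ vanishes at every state that is ready at a vertex of height at least $\lambda$. At limit ordinals this is immediate from the definitions. Taking the vertex $0$ proves (c). □

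**Comments.** 1. Encoding equations by a sum of squares of quadratic polynomials is a classical device from Diophantine theory. Error–tolerant simulation of machines by polynomial dynamics appears in [7], for differential equations.

2. Here the errors are chosen by the controller. Two features make them harmless. The expansion in (6.1) turns the discount $\alpha^t$ into the growing weight $\Lambda^t$, so the errors are summable. Also, the parameters are read only through comparisons of $qp$ with $k$, in which a bounded error becomes negligible as $q$ grows.

3. The coordinates $\eta$ are uncontrolled, and some such coordinates are unavoidable. If a noise–free system (2.1) is controllable and $c$ is continuous, then nearby initial states can be steered onto a given trajectory with a small change of cost. So $V^*$ is upper semicontinuous, and hence Borel.

4. The dimensions $d$ and $m$ depend on the register machine in § 5. We have not computed or minimized them.

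## 7. LINEAR SYSTEMS WITH GAUSSIAN NOISE

We now fix the system and let the cost range over all the functions permitted by Assumption 2.1. There is no intermediate case between the classical theory and its failure.

**Theorem 7.1.** Fix $\alpha$, $\gamma$ and $\beta$, and let $\xi_t$ in (2.1) be centered Gaussian with a possibly singular covariance matrix $\Sigma$.

(a) Suppose that $\operatorname{range}\beta\subset\operatorname{range}\Sigma$. Then, for every cost satisfying Assumption 2.1, $V^*$ is Borel, $v_n\uparrow V^*$, and there is an optimal stationary policy.

(b) Otherwise there is an l.s.c. cost, satisfying Assumptions 2.1 and 2.2, for which $V^*$ is not Borel. For this cost there is also a state at which $v_n=0$ for all finite $n$, $V^*=1$, and no policy is optimal.

**Proof.** (a) For fixed $x$, the law of $\gamma x+\beta a+\xi_0$ is continuous in $a$ in total variation. So condition (S) of Remark 2.4 holds.

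(b) We first treat the scalar system $s_{t+1}=b_t$, with control $b_t\in\mathbb R$.

Let $\mathcal W=\{0,1\}^{\mathbb N_0^2}$ be the compact space of graphs. Let $\Omega$ consist of the one–point compactification $\mathbb N_0\cup\{\infty\}$ and an isolated point $*$. The space $E$ of quadruples

$$(W,t,i,j)\in\mathcal W\times\mathbb N_0\times\mathbb N_0\times\Omega$$

is a disjoint union of Cantor sets indexed by $(t,i)$. We identify it with a closed subset of $[1,\infty)$ by placing these sets in the intervals $[1,2],[3,4],\dots$.

Let $\mathcal M\subset\mathbb R^2$ consist of the pair $(0,0)$ and the moves

$$(W,t,i,*)\to(W,t+1,i,j),\qquad j\in\mathbb N_0\cup\{\infty\},$$

$$(W,t,i,j)\to(W,t+1,j,*),\qquad (i,j)\in W .$$

The sections of $\mathcal M$ are compact. The set $\mathcal M$ is also closed, because along a convergent sequence of moves the second and third entries of both quadruples are eventually constant.

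Choose a continuous function $\psi\ge1$ on $\mathbb R$ that equals $\alpha^{-t}(1+2^{-t})$ at each quadruple with second entry $t$. Put

$$\varphi(s,b):=\begin{cases}0,&(s,b)\in\mathcal M,\\ \psi(s)+b^2,&\text{otherwise.}\end{cases}$$

This cost satisfies Assumption 2.1, and the control $b\equiv0$ has finite cost. Let $V_\varphi$ be the optimal cost.

Start at $(W,0,0,*)$. An infinite sequence of moves in $\mathcal M$ exists if and only if $W$ has an infinite path from $0$. A sequence that first leaves $\mathcal M$ at time $t$ costs at least $1+2^{-t}$, with equality if it moves to $0$ and stays there. Hence $V_\varphi(W,0,0,*)=0$ exactly when $W$ has an infinite path from $0$. The set of such $W$ is not Borel [10, Theorem 27.1].

If $W$ has arbitrarily long paths from $0$ but no infinite one, then all the finite–stage value iteration functions vanish at $(W,0,0,*)$. The optimal cost there is $1$, and it is not attained.

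We return to (2.1). By hypothesis there is a linear functional $\ell$ that vanishes on $\operatorname{range}\Sigma$ and satisfies $\ell\beta\ne0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the kernel of $\ell\beta$, and define

$$c(x,a):=\varphi\big(\ell x,\ \ell(\gamma x+\beta a)\big)+|\Pi a|^2 .$$

For each $x$, the map $a\mapsto(\ell(\gamma x+\beta a),\Pi a)$ is an affine bijection onto $\mathbb R\times\ker\ell\beta$. Therefore Assumption 2.1 holds.

Since $\ell\xi_t=0$ almost surely, $s_t:=\ell x_t$ follows the scalar system with $b_t=\ell(\gamma x_t+\beta a_t)$. Any prescribed sequence $\{b_t\}$ is realized by a Borel Markov policy with $\Pi a_t=0$. Conversely, almost every trajectory of any policy costs at least as much as its sequence $\{b_t\}$ does in the scalar problem.

Hence Assumption 2.2 holds and $V^*=V_\varphi\circ\ell$. The same relation holds for the value iteration functions. Moreover, a policy optimal at $x$ would yield a control sequence optimal at $\ell x$. All the assertions in (b) now follow from the scalar case. □

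**Comments.** The cost in Theorem 7.1 (b) is discontinuous and is assembled by hand, like the classical examples, but it works for every Gaussian linear system that violates the range condition. Theorem 3.1 concerns one system and needs only a quartic polynomial. We do not know the smallest dimension in which a linear system with polynomial cost has a non–Borel optimal cost.
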